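# A Radius Margin Bound with Nearly Optimal Minima for L2-SVM with the RBF Kernel in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Radius margin bounds allow the parameters of a support vector machine (SVM) to be tuned by gradient methods. Chung et al. (2003) argued that the location of a bound's minima may matter more than its tightness. In this paper we give a bound whose minima are provably good when the input dimension is fixed. For the RBF kernel with radius $R$, the number $1/(1-R^2)$ is equivalent to a covering number of the data. Adding a polylogarithmic multiple of it to the L2-SVM objective gives a differentiable bound on the leave-one-out error. Suppose that the inputs have bounded support and density, and that the class probability is nonconstant and is bounded away from 0 and 1 on a ball where the density is bounded below. Then the selected model, after clipping, has expected excess squared hinge risk within a polylogarithmic factor of that of the unclipped L2-SVM with the best fixed kernel parameters and polynomially bounded $C$. No smoothness is assumed. For Hölder smooth class probabilities, the same rule attains minimax rates up to logarithms without validation data. For L1-SVM we prove an obstruction that covers every criterion increasing in a suitably weighted sum of training loss and squared norm, including all four L1-SVM bounds in (Chung et al., 2003). On one of two distributions depending on the sample size $l$, the excess error is at least of order $l^{-1/3}$, while the new bound for L2-SVM gives $O(l^{-2/3}\ln^2 l)$ on both.

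## 1 Introduction

The accuracy of a support vector machine (SVM) depends strongly on its penalty and kernel parameters. Choosing them by cross-validation or by the leave-one-out (loo) error requires many training runs. A cheaper approach is to minimize a differentiable upper bound on loo. We ask whether this can be done without a substantial loss of accuracy.

We begin with the formulations. Let $x_i\in\mathbb R^d$ and $y_i\in\{1,-1\}$, $i=1,\dots,l$, with $l\ge2$. We use the RBF kernel

$$K(x,x')=\phi(x)^T\phi(x')=e^{-\|A(x-x')\|^2/2},\tag{1.1}$$

where $A$ is a $d\times d$ matrix. The usual kernel has $A=I/\sigma$, and a diagonal $A$ gives one width per feature. For $f=w^T\phi+b$, put $\xi_i=(1-y_if(x_i))_+$. L1-SVM and L2-SVM respectively minimize

$$\frac12\|w\|^2+C\sum_{i=1}^l\xi_i\qquad\text{and}\qquad\frac12\|w\|^2+\frac C2\sum_{i=1}^l\xi_i^2.\tag{1.2}$$

If all labels agree, we take the constant solution equal to that label. The smallest sphere containing all $\phi(x_i)$ has squared radius

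$$R^2=\max\{1-\beta^TK\beta\mid\beta\ge0,\ e^T\beta=1\},\tag{1.3}$$

where $e$ is the vector of ones.

For the hard-margin SVM, the number of loo errors is at most $4R^2\|w\|^2$ (Vapnik and Chapelle, 2000). For L2-SVM, write $\|\tilde w\|^2=\|w\|^2+C\sum\xi_i^2$, and let $\tilde R^2$ be the maximum of $1+1/C-\beta^T(K+I/C)\beta$ under the constraints of (1.3). Chung et al. (2003) compared

$$\tilde R^2\|\tilde w\|^2,\qquad\Big(R^2+\frac{0.5}C\Big)\|\tilde w\|^2,\qquad\Big(R^2+\frac{0.25}C\Big)\|\tilde w\|^2.\tag{1.4}$$

The first had been minimized by gradient methods in (Chapelle et al., 2002; Keerthi, 2002). It is the loosest of the three, yet it generally selected the best parameters. Guided by this observation, Chung et al. considered for L1-SVM

$$\begin{gathered}4R^2e^T\alpha+\sum\xi_i,\qquad R^2e^T\alpha+\sum\xi_i,\\ \Big(R^2+\frac1C\Big)e^T\alpha,\qquad\Big(R^2+\frac\Delta C\Big)\Big(\|w\|^2+2C\sum\xi_i\Big),\end{gathered}\tag{1.5}$$

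where $\alpha$ is the dual solution and $\Delta>0$. The first of these is from (Duan et al., 2003). The evidence that such bounds have good minima was mainly experimental, and a gap remained. On their largest problem, the bounds gave error rates of 0.0291 and 0.0217, against 0.0141 for cross-validation.

More is known about other selection rules. With a validation set, RBF machines attain minimax rates up to small factors and adapt to intrinsic dimension (Eberts and Steinwart, 2013; Hamm and Steinwart, 2021). Oracle inequalities are available for penalties based on eigenvalues or entropy (Blanchard et al., 2008), on the trace of a linear smoother (Arlot and Bach, 2009), and for pairwise comparisons of fitted models (Page and Grünewälder, 2021). Ying and Zhou (2007) bound the error of minimizing the training objective over the width under prescribed regularization. We know of no earlier radius margin bound whose minimizer has been shown to compete with the best parameters.

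We study three questions.

1. *How should the radius enter a bound for the RBF kernel?*

   In (1.4) and (1.5), it makes little difference whether $R^2$ is 0.99 or 0.9999. Section 2 shows that this difference carries the needed information, since $1/(1-R^2)$ is a covering number up to factors depending on $d$. We obtain a loo bound for L2-SVM in which radius and margin terms are added.

2. *Can the minima of such a bound be nearly as good as the best parameters?*

   Section 3 shows that they can, up to logarithmic factors in fixed dimension. The comparison is in squared hinge risk, with the selected function clipped and the competing $C$ polynomially bounded. It needs conditions on the density and the noise, but no smoothness.

3. *Can a suitable modification make L1-SVM equally reliable?*

   Section 4 gives a negative answer, in the worst case, for a class of criteria that contains (1.5) and allows arbitrary dependence on the radius.

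Section 5 gives the gradient of the new bound. Throughout, $c$ denotes a positive constant that may change from line to line, and $c_d$ one that depends only on $d$.

## 2 A New Radius Margin (RM) Bound for L2-SVM

Define

$$N=N(A)=\frac1{1-R^2}=\frac1{\min_\beta\beta^TK\beta}.$$

**Lemma 1** *If the points $Ax_i$ are covered by $M'$ sets of diameter at most $D$, then $N\le e^{D^2/2}M'$. If they meet exactly $M$ of the cubes $k+[0,1)^d$, $k\in\mathbb Z^d$, then $M\le5^dN$.*

Thus $5^{-d}M\le N\le e^{d/2}M$, and $1\le N\le l$. For the kernel $e^{-\text{distance}}$, the quantity $N$ is known as maximum diversity, and Meckes (2015) related it to covering numbers. The closely related notion of magnitude is expressed through a circumradius in (Devriendt, 2025). Lemma 1 is an elementary Gaussian version of these observations.

On each cube the feature map is almost a polynomial. This device is standard in entropy estimates (e.g., van der Vaart and van Zanten, 2009).

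**Lemma 2** *Let $u_0\in\mathbb R^d$ and $p\ge1$. There is a polynomial $\pi(x)$ of degree less than $p$, with coefficients in the feature space, such that*

$$\|\phi(x)-\pi(x)\|\le\epsilon_p\equiv\sqrt{(d/2)^p/p!}\qquad\text{whenever }\|Ax-u_0\|\le\sqrt d/2,$$

*and $\pi(x)=\phi(x)$ whenever $Ax=u_0$.*

Both lemmas are proved in Appendix A. We now propose the bound

$$B(C,A)=\frac{\|\tilde w\|^2}C+\frac{\kappa L^{d+1}}{1-R^2},\qquad L=L(C)=\ln\big(16\,l\,(1+C)\big).\tag{2.1}$$

We assume throughout that the constant $\kappa$ satisfies

$$\kappa\,(\ln\ln16l)^d\ge\kappa_d,\tag{2.2}$$

where $\kappa_d$ is a sufficiently large number depending only on $d$. Thus $\kappa=\kappa_d$ works for all $l$, and any fixed $\kappa>0$ works for large $l$.

To explain the second term of (2.1), let $p$ be the least positive integer with $\epsilon_p\le e^{-2L}$. From $\epsilon_p^2\le(ed/2p)^p$ we get $p\le c_dL/\ln L$. Piecewise polynomials of degree less than $p$ on the $M$ occupied cubes form a space of dimension at most $r=Mp^d$. Lemma 1 and (2.2) give

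$$rL\le\frac{c_d}{\kappa_d}\cdot\frac{\kappa L^{d+1}}{1-R^2}.\tag{2.3}$$

Let $\bar f=\max(-1,\min(f,1))$. Clipping does not change the classifier. Let $f^i$ be the L2-SVM trained without the $i$th point.

**Theorem 1** *Under (2.2), for every training set, every $C>0$, and every $A$,*

$$loo\le\sum_{i=1}^l\big(y_i-\bar f^i(x_i)\big)^2\le B(C,A).$$

The proof is in Appendix B. It does not assume that the support vectors stay the same when a point is removed.

## 3 Minima of the New Bound

From now on the training pairs are independent copies of $(x,y)$. Let $m(x)=E[y\mid x]$. This function minimizes the squared hinge risk, so the excess risk is

$$\mathcal E(f)=E(1-yf(x))_+^2-E(y-m(x))^2.$$

We have $E(\bar f-m)^2=\mathcal E(\bar f)\le\mathcal E(f)\le E(f-m)^2$. Let $\mathcal E_{01}(f)$ be the error rate of $f$ minus the Bayes error. It is the integral of $|m|$ over the set where $f$ predicts the wrong sign. On that set $|m|\le|\bar f-m|$, so

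$$\mathcal E_{01}(f)\le\sqrt{\mathcal E(\bar f)}\qquad\text{and}\qquad\mathcal E_{01}(f)\cdot\inf|m|\le\mathcal E(\bar f).\tag{3.1}$$

Write $f_{C,A}$ for the L2-SVM solution and $B_0=\sum_i(y_i-m(x_i))^2$.

**Theorem 2** *Assume (2.2). For every distribution and every $\tau>0$, with probability at least $1-e^{-\tau}$,*

$$\mathcal E(\bar f_{C,A})\le\frac{2\,(B(C,A)-B_0)+c_0\tau}l\qquad\text{for all }C>0\text{ and all }A,$$

*where $c_0$ is an absolute constant.*

The proof is in Appendix C. The theorem gives a precise form to the principle of Chung et al. The mean of $B_0/l$ is at least twice the Bayes error, so $B$ is loose as a bound on the number of errors. However, $B_0$ does not depend on the parameters, and what remains after subtracting it controls the *excess* risk.

Fix any family $\mathcal A$ of matrices. Let $(\hat C,\hat A)$ be a measurable choice that minimizes $B$ over $C>0$ and $A\in\mathcal A$ up to an additive error of one. Put $\hat f=\bar f_{\hat C,\hat A}$.

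Take any $A\in\mathcal A$ and any fixed $g=v^T\phi+b$. At $C=1+\|v\|^2$, optimality gives $\|\tilde w\|^2/C\le1+\sum(1-y_ig(x_i))_+^2$. Integrating Theorem 2 over $\tau$ therefore yields, for every distribution,

$$E\,\mathcal E(\hat f)\le2\,\mathcal E(g)+\frac{2\kappa\,\big[L(1+\|v\|^2)\big]^{d+1}\,E\,N(A)+c_0+4}l.\tag{3.2}$$

The right-hand side is still only an upper bound. Our main result replaces it by the actual risk of a competing SVM. We use the following assumption.

**Assumption 1** *The input $x$ has bounded support and a bounded density, and $m(x)$ is not almost surely constant. For some $\gamma>0$ and some ball $\Omega$, the density is at least $\gamma$ and $|m|\le1-\gamma$ on $\Omega$.*

**Theorem 3** *Under Assumption 1 and (2.2), for all $C>0$ and $A\in\mathcal A$,*

$$E\,\mathcal E(\hat f)\le c\,L(C)^{3d+1}\,E\,\mathcal E(f_{C,A}),$$

*where $c$ depends only on $d$, $\kappa$, and the distribution. In particular, for each fixed $k>0$,*

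$$E\,\mathcal E(\hat f)=O\big((\ln l)^{3d+1}\big)\inf_{C\le l^k,\ A\in\mathcal A}E\,\mathcal E(f_{C,A}).$$

The reason is that every L2-SVM really incurs the cost charged by the radius term, up to logarithms.

**Lemma 3** *Under Assumption 1, there is $c>0$, depending only on $d$ and the distribution, such that for all $l\ge2$, $C>0$, and $A$,*

$$E\,\mathcal E(f_{C,A})\ge c\,\frac{E\,N(A)}{l\,L(C)^{2d}}.$$

The proof is in Appendix D. To deduce Theorem 3, let $g$ in (3.2) be $f_{C,A}$ trained on an independent sample. Comparison with the zero function gives $\|v\|^2\le lC$, and $L(1+lC)\le2L(C)$. Averaging over that sample and bounding the last term of (3.2) by Lemma 3 proves the theorem.

Inequality (3.2) also gives rates without Assumption 1.

**Corollary 1** *Assume (2.2). Let $m(x)=g_0(Hx)$, where $g_0$ is Hölder smooth of order $s>0$ on $\mathbb R^d$ and $\mathcal A$ contains all positive multiples of the matrix $H$. Suppose that the support of $Hx$ is covered by $O(\epsilon^{-\rho})$ balls of radius $\epsilon$ for $0<\epsilon\le1$. Then*

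$$E\,\mathcal E(\hat f)=O\bigg(\Big(\frac{\ln^{d+1}l}l\Big)^{\frac{2s}{2s+\rho}}\bigg),\qquad E\,\mathcal E_{01}(\hat f)=O\bigg(\Big(\frac{\ln^{d+1}l}l\Big)^{\frac s{2s+\rho}}\bigg).$$

The proof is in Appendix E. We note three points.

1. For $\rho\in\{1,\dots,d\}$, both rates are minimax optimal up to logarithms (Yang, 1999). The rule uses no knowledge of $s$, $\rho$, or $H$.

2. With a single width and $H=I$, the rule adapts to the dimension of the support. Hamm and Steinwart (2021) obtain the same power of $l$ with a validation set.

3. If $\mathcal A$ consists of all diagonal matrices and the inputs are bounded, $\rho$ can be taken to be the number of relevant features. With all matrices, it can be taken to be the number of relevant linear combinations. This supports the use of RM bounds for relevance determination, a possibility raised at the end of (Chung et al., 2003).

## 4 Limits of RM Bounds for L1-SVM

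For L1-SVM, put

$$W=\sum_{i=1}^l\xi_i+\lambda\frac{\|w\|^2}C,\qquad0\le\lambda\le1.$$

A *monotone criterion* is a real function $\Psi(C,\sigma,x_1,\dots,x_l,W)$ that is strictly increasing in $W$. Both $\Psi$ and $\lambda$ may depend in any way on $l$, $C$, $\sigma$, and the inputs. In particular, they may use the radius or the whole kernel matrix. Since $e^T\alpha=\|w\|^2+C\sum\xi_i$, all four bounds in (1.5) are monotone criteria. So is the direct analogue of (2.1).

**Theorem 4** *Fix $0<a\le1/3$. There is $c>0$ such that, for all large $l$, there are two finitely supported distributions $P_l$ and $Q_l$ on $\mathbb R\times\{1,-1\}$ with the following properties.*

1. *Take any monotone criterion and any fixed set of pairs $(C,\sigma)$ on which its minimum is always attained. Under at least one of $P_l$ and $Q_l$, the selected L1-SVM has $\mathcal E_{01}\ge c\,l^{-a}$ with probability at least $2/5$.*

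2. *Under each distribution, some $(C,\sigma)$ makes L1-SVM a Bayes classifier with probability tending to one.*

3. *Under both, the L2-SVM selected by (2.1) over all $(C,\sigma)$ has $E\,\mathcal E_{01}=O(l^{-2a}\ln^2l)$.*

4. *Under $Q_l$, an L2-SVM that minimizes one of the bounds (1.4) over all $(C,\sigma)$, up to an additive error of one, has $\mathcal E_{01}\ge c\,l^{-a}$ with probability tending to one.*

The proof is in Appendix F. Playing two problems against each other to defeat all penalty rules goes back to Kearns et al. (1997). Other limits on adaptation to noise are in (Arlot and Bartlett, 2011).

The source of the difference between the two losses is simple. Consider $n$ training points at one location. Fitting the noise in their labels lowers the squared hinge loss by $O(1)$ on average, whatever the class probability. It is therefore enough to count locations, which the radius does. For the hinge loss, the gain is of order $\sqrt n$ if the classes are nearly balanced, and almost zero if one class clearly dominates. The inputs cannot reveal which case holds.

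## 5 Differentiability of the New Bound

Evaluating (2.1) requires only the L2-SVM and problem (1.3). If the points $Ax_i$ are distinct, then $K$ is positive definite and both solutions $\alpha=C\xi$ and $\beta$ are unique. The two optimal values are then differentiable, and their derivatives are computed with the solutions held fixed (Chapelle et al., 2002; Chung et al., 2003, Section 5.1). For any kernel parameter $\theta$,

$$\frac{\partial B}{\partial C}=-\frac{\|w\|^2}{C^2}+\frac{\kappa(d+1)L^dN}{1+C},$$

$$\frac{\partial B}{\partial\theta}=-\sum_{i,j}\Big(\frac{\alpha_i\alpha_jy_iy_j}C+\kappa L^{d+1}N^2\beta_i\beta_j\Big)\frac{\partial K(x_i,x_j)}{\partial\theta}.$$

No matrix inversion or derivative of $\alpha$ is needed. Since Theorem 2 holds for all parameters simultaneously, it also applies to every iterate of a descent method.

## 6 Discussion and Conclusion

### 6.1 L1-SVM or L2-SVM

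In fixed dimension and under Assumption 1, the radius and the optimal value of L2-SVM suffice to select parameters that are optimal up to logarithms in the sense of Theorem 3. For L1-SVM, Theorem 4 identifies a failure that no change to the radius term can repair. It is a worst-case statement about selection rules, and does not say that L2-SVM is more accurate on every problem.

### 6.2 Remaining Issues

The powers of $\ln l$ grow with $d$, and we have not optimized $\kappa_d$ or run experiments. Practical use would require calibrating the factor $\kappa L^{d+1}$. Theorem 3 concerns approximate global minima, which a gradient method need not find. It also compares squared hinge risks, so we do not claim that the selected error rate is close to the best attainable one for every distribution.

## A Proof of Lemmas 1 and 2

For Lemma 1, assign each point to one covering set, and let $b_k$ be the total weight that $\beta$ gives to the $k$th set. All kernel entries are positive, so

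$$\beta^TK\beta\ge e^{-D^2/2}\sum_kb_k^2\ge e^{-D^2/2}/M'.$$

For the second claim, choose one point from each occupied cube and give it weight $1/M$. If two cube indices differ by $k\ne0$ in a coordinate, the points differ by at least $|k|-1$ there. Each row of the chosen points' kernel matrix therefore has sum at most $(1+2\sum_{k\ge0}e^{-k^2/2})^d\le5^d$. Hence $1/N\le5^d/M$.

For Lemma 2, write $\phi(x)=\Phi(Ax)$, where $\Phi$ is the feature map for $A=I$. The $p$th derivative of $\Phi$ in a unit direction has squared norm

$$(-1)^p\frac{d^{2p}}{dt^{2p}}e^{-t^2/2}\Big|_{t=0}=(2p-1)!!\le2^pp!.\tag{A.1}$$

Take the Taylor polynomial of $\Phi$ at $u_0$, evaluated at $Ax$. Its remainder has norm at most $(\sqrt d/2)^p\sqrt{2^pp!}/p!=\epsilon_p$. $\square$

## B Proof of Theorem 1

The optimality conditions of L2-SVM and comparison with $f=0$ give

$$w=C\sum_j\xi_jy_j\phi(x_j),\qquad\sum_jy_j\xi_j=0,\qquad\frac{\|w\|^2}C+\sum_j\xi_j^2\le l.\tag{B.1}$$

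If both classes are present, the $\xi_j$ cannot all vanish, since $f$ would then be constant. The second condition then shows that each class has a point with $\xi_j>0$. Together with our convention for a single class, this shows that *every class present contains a point with $y_jf(x_j)\le1$*.

The first inequality of the theorem is clear. So is the second if all labels agree, and we assume that they do not.

**Removing one point.** Let $w^i$ and $\xi^i_j$ belong to $f^i$. Put

$$v_i=w-w^i,\qquad U_{ij}=y_j(f-f^i)(x_j),\qquad\delta_i=U_{ii},\qquad s_j=1-y_jf(x_j).$$

Then $\xi_j=(s_j)_+$ and $\xi^i_j=(s_j+U_{ij})_+$. As in stability arguments (Bousquet and Elisseeff, 2002), we subtract the two sets of optimality conditions and take the inner product with $v_i$. The bias terms cancel, leaving

$$\frac{\|v_i\|^2}C+\sum_{j\ne i}(\xi_j^i-\xi_j)U_{ij}=\xi_i\delta_i.\tag{B.2}$$

Considering $\xi_j=0$, and otherwise whether $U_{ij}\ge-\xi_j$, we find

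$$(\xi_j^i-\xi_j)U_{ij}\ge\min(U_{ij}^2,\ \xi_j|U_{ij}|)\ge0.\tag{B.3}$$

Let

$$\eta_i=(y_i-\bar f^i(x_i))^2-\xi_i^2=\min\big(2,(s_i+\delta_i)_+\big)^2-\xi_i^2.$$

By (2.3), it suffices to prove $\sum\eta_i\le c\,rL$. We need only consider indices with $\delta_i>0$ and $\xi_i<2$, since all others have $\eta_i\le0$.

**Very small slacks.** Choose $j$ with $y_j=-y_i$ and $y_jf^i(x_j)\le1$, and put $z=(-U_{ij})_+$. Since $s_j+U_{ij}\ge0$, the $j$th term in (B.2) is at least $z^2$. Using $\|\phi(x_i)-\phi(x_j)\|\le\sqrt2$ and the Cauchy–Schwarz inequality,

$$\delta_i\le z+\sqrt2\|v_i\|\le\sqrt{(2C+1)\,\xi_i\delta_i}.$$

Thus $\delta_i\le(2C+1)\xi_i$. If $\xi_i\le e^{-L}$, then $\eta_i\le(8l)^{-2}$. These indices contribute at most one in total.

**The remaining slacks.** Put $t_i=\min(1,\delta_i/\xi_i)$. Then $\eta_i\le\min(4,4\delta_i)\le8t_i$. Divide the remaining indices into at most $3L$ groups, within each of which the $\xi_i$ differ by a factor of at most two. Fix a group $J$ and define

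$$S=\sum_{i\in J}t_i,\qquad G_{ij}=\frac{t_i}{\delta_i}U_{ij}\quad(i,j\in J).$$

The trace of $G$ is $S$.

We bound row $i$ by (B.2) and (B.3). The off-diagonal entries with $|U_{ij}|\le\xi_j$ have squares summing to at most $t_i^2\xi_i/\delta_i\le t_i$. The other off-diagonal entries have absolute values summing to at most $2t_i$, so their squares sum to at most $4t_i$. Including the diagonal, $\|G\|_F^2\le6S$.

Apply Lemma 2 at the center of each occupied cube to write $G=G'+VZ^T$. The rows of $G'$ lie in the space of vectors $(y_jq(x_j))_{j\in J}$ with $q$ piecewise polynomial, which has dimension at most $r$. The rows of $V$ are $t_iv_i/\delta_i$, and the rows of $Z$ are the Taylor remainders multiplied by $y_j$. By (B.2) and the choice of $p$,

$$\|V\|_F^2\le CS,\qquad\|Z\|_F^2\le l\epsilon_p^2\le1/C.$$

Let $\Pi$ be the orthogonal projection onto that space. Since $G'(I-\Pi)=0$,

$$S=\operatorname{tr}(G\Pi)+\operatorname{tr}\big(VZ^T(I-\Pi)\big)\le\sqrt{6rS}+\sqrt S.$$

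Hence $S\le12r$. Summing over the groups gives $\sum\eta_i\le1+288\,rL$. $\square$

## C Proof of Theorem 2

We use the following special case of (Györfi et al., 2002, Theorem 11.4). Let $\mathcal G$ be a class of functions bounded by 3 in absolute value. Suppose that, on any $l$ points, it has an empirical $L_1$ cover of radius $1/(120l)$ and size at most $\mathcal N$. Then, for $t>0$, with probability at least $1-14\mathcal Ne^{-t/c_0}$, all $g\in\mathcal G$ satisfy

$$l\,E(g-m)^2\le2\Big(\sum_i(y_i-g(x_i))^2-B_0\Big)+t+1.\tag{C.1}$$

For $M,p\ge1$, define a class $\mathcal G_{M,p}$ that does not depend on the data. A member is specified by a matrix $A$, distinct lattice cubes $D_1,\dots,D_M$, and polynomials $q_1,\dots,q_M$ of degree less than $p$. It equals $\bar q_k(x)$ when $Ax\in D_k$, and equals 3 elsewhere.

By Sauer's lemma, $n$ affine inequalities in $k$ real parameters have at most $(n+1)^k$ joint outcomes. On $l$ given points, each of the $2dM$ inequalities defining the cells thus has at most $(l+1)^{d+1}$ outcomes. Comparing all values $q_k(x_i)$ with the multiples of $1/(240l)$ in $[-1,1]$ gives at most $(481l^2+1)^{p^d}$ outcomes for each $k$. Together, these outcomes determine every $g(x_i)$ to within $1/(240l)$. Therefore

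$$\ln\mathcal N\le c_dMp^d\ln(16l).$$

Take $t=c_0(\ln(14\mathcal N)+M+p+\tau)$. By a union bound, (C.1) holds for all $M$ and $p$ with probability at least $1-e^{-\tau}$.

Now consider any $(C,A)$, with $M$ and $p$ as in Section 2. By Lemma 2 and (B.1), some $g\in\mathcal G_{M,p}$ is within $\sqrt{lC}\,e^{-2L}\le1/l$ of $\bar f_{C,A}$ on the occupied cells. Outside these cells there are no training points, and $(g-m)^2\ge4\ge(\bar f_{C,A}-m)^2$. Consequently,

$$l\,\mathcal E(\bar f_{C,A})\le l\,E(g-m)^2+4,\qquad\sum_i(y_i-g(x_i))^2\le\sum_i\xi_i^2+4.$$

Substituting in (C.1),

$$l\,\mathcal E(\bar f_{C,A})\le2\Big(\sum_i\xi_i^2-B_0\Big)+c_d\,rL+c_0\tau.$$

Inequality (2.3) completes the proof. $\square$

## D Proof of Lemma 3

Constants here may depend on $d$ and the distribution. Let $s_1,\dots,s_d$ be the singular values of $A$, and put

$$\nu=\prod_k(1+s_k),\qquad\mu=\min(1,\nu/l),\qquad\omega^2=\operatorname{Var}m(x)>0.$$

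Use coordinates given by the right singular vectors. Bounded support and Lemma 1 give $N\le\min(l,c\nu)$. Integrating one coordinate at a time gives, for all $x'$ and all $t\ge1$,

$$E_xK(x,x')\le c/\nu,\qquad P(\|A(x-x')\|\le t)\le c\,t^d/\nu.\tag{D.1}$$

It suffices to prove $E\,\mathcal E(f)\ge c\mu L^{-2d}$ for $f=f_{C,A}$.

**Two cases of underfitting.** If $E_x(\bar f-\bar b)^2\le\omega^2/4$, then $\mathcal E(f)\ge\omega^2/4$ by the triangle inequality. We show that this holds for every sample in two cases.

First suppose that $lC\le c_1\nu$. For $h=w^T\phi$ and an independent copy $x'$ of $x$,

$$Eh^2=w^TE[h\phi]\le\|w\|\big(E[h(x)h(x')K(x,x')]\big)^{1/2}\le\|w\|\,(c\,Eh^2/\nu)^{1/2}.$$

The last step uses $2h(x)h(x')\le h(x)^2+h(x')^2$ and (D.1). Thus $Eh^2\le c\,lC/\nu\le\omega^2/4$ if $c_1$ is small.

Next suppose that $\nu\ge c_2\,lL^{d/2}$. By (B.1), $|f(x)-b|\le lC\max_iK(x_i,x)$. This is at most $\omega/4$ unless $\|A(x-x_i)\|^2\le2L+2\ln(4/\omega)$ for some $i$. By (D.1), that exceptional set has probability at most $c/c_2$. Since $|\bar f-\bar b|\le2$, a large $c_2$ suffices.

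We may therefore assume

$$1/C<l/(c_1\nu),\qquad\nu<c_2\,lL^{d/2}.\tag{D.2}$$

**The effect of one label.** Let $f^+$ and $f^-$ be the solutions with $y_1=1$ and $y_1=-1$, all other data being fixed. Put $u=f^+-f^-$ and $q=1/C+\sum_{j=1}^lK(x_1,x_j)\ge1$. We claim that

$$u(x_1)\ge\frac1{2q}.\tag{D.3}$$

Let $F(f)=\|w\|^2/C+\sum_{j\ge2}(1-y_jf(x_j))_+^2$, regarded as a function of $(w,b)$. Optimality gives $F'(f^\pm)g=\pm2\xi^\pm g(x_1)$ in every direction $g$, where $\xi^\pm=(1\mp f^\pm(x_1))_+$. Take $g=K(x_1,\cdot)/q$. Then

$$\begin{aligned}F(f^-)&\ge F(f^+)-F'(f^+)u,\\ F(f^+-g)&\ge F(f^-)+F'(f^-)(u-g),\\ F(f^+-g)&\le F(f^+)-F'(f^+)g+1/q.\end{aligned}$$

The first two lines are convexity. The third holds because the second-order remainder is at most $(1/C+\sum_{j\ge2}K(x_1,x_j)^2)/q^2$. Combining them,

$$2(\xi^++\xi^-)\big(1/q-u(x_1)\big)\le1/q.$$

If $u(x_1)\le1$, then $\xi^++\xi^-\ge2-u(x_1)\ge1$, and (D.3) follows. Otherwise (D.3) is immediate.

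Define $J_{x_1}(x)=E[u(x)\mid x_1]$. By (D.1) and (D.2), $E[q\mid x_1]\le c/\mu$. Jensen's inequality gives

$$J_{x_1}(x_1)\ge c\mu.\tag{D.4}$$

**The effect extends to a neighborhood.** Let $\Omega'$ be the ball with the center of $\Omega$ and half its radius, and let $x_1\in\Omega'$. Let $D$ be the box centered at $x_1$ with sides $c_3/(1+s_k)$. For a small constant $c_3\le1$, we have $D\subset\Omega$ and $\|A(x-x_1)\|\le\sqrt d/2$ on $D$.

By (B.1), $J_{x_1}=v^T\phi+b'$ with $\|v\|\le2\sqrt{lC}$. For any $p'\ge1$, Lemma 2 gives a real polynomial $\pi$ of degree less than $p'$ such that $\pi(x_1)=J_{x_1}(x_1)$ and $|J_{x_1}-\pi|\le2\sqrt{lC}\,\epsilon_{p'}$ on $D$.

Expand $\pi$ in products of Legendre polynomials $P_k$. Since $(2k+1)P_k(0)^2\le2$, the Cauchy–Schwarz inequality gives $\pi(x_1)^2\le(2p')^d|D|^{-1}\int_D\pi^2$. Hence

$$\Big(\frac1{|D|}\int_DJ_{x_1}^2\Big)^{1/2}\ge(2p')^{-d/2}J_{x_1}(x_1)-2\sqrt{lC}\,\epsilon_{p'}.$$

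Choose $p'=\lceil c_4L\rceil$ with $c_4$ large, so that $\epsilon_{p'}\le e^{-p'}$. By (D.4) and $\mu\ge1/l$, the second term is then at most half of the first. Since $|D|=c_3^d/\nu$,

$$\int_\Omega J_{x_1}^2\ge\frac{c\mu^2}{\nu L^d}\qquad(x_1\in\Omega').\tag{D.5}$$

**Summing over the labels.** For fixed $x$, the centered variables $E[f(x)\mid x_i,y_i]-Ef(x)$ are the projections of $f(x)$ onto $l$ mutually orthogonal subspaces. Conditioning on $x_1$ then gives

$$\operatorname{Var}f(x)\ge l\operatorname{Var}E[f(x)\mid x_1,y_1]\ge l\,E\Big[\frac{1-m(x_1)^2}4J_{x_1}(x)^2\Big].$$

For $x\in\Omega$, the function $t\mapsto E[(1-yt)_+^2\mid x]$ is $\gamma$-strongly convex and is minimized at $m(x)$. Using (D.5) and then (D.2),

$$E\,\mathcal E(f)\ge\frac{\gamma^2}2\int_\Omega\operatorname{Var}f(x)\,dx\ge\frac{c\,l\mu^2}{\nu L^d}=\frac{c\mu\min(1,l/\nu)}{L^d}\ge c\mu L^{-2d}.\qquad\square$$

## E Proof of Corollary 1

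Multiplying $g_0$ by a smooth cutoff, we may assume that it has compact support. Let $\varphi$ have a real, even, smooth Fourier transform that is supported in the unit ball and equals one near zero. For $0<\sigma\le1$, let $g_\sigma$ be the convolution of $g_0$ with $\sigma^{-d}\varphi(\cdot/\sigma)$. All moments of $\varphi$ of positive order vanish, so Taylor's theorem gives $\|g_\sigma-g_0\|_\infty\le c\sigma^s$.

For the kernel with $A=I$, the squared feature-space norm of a function $h$ is $c_d\int|\hat h(\zeta)|^2e^{\|\zeta\|^2/2}d\zeta$. The function $h(u)=g_\sigma(\sigma u)$ has its Fourier transform supported in the unit ball, and $\int h^2\le c\sigma^{-d}$. Thus, for $A=H/\sigma$, we have $g_\sigma(Hx)=v^T\phi(x)$ with $\|v\|^2\le c\sigma^{-d}$. Its excess risk is at most $c\sigma^{2s}$, and Lemma 1 gives $N(A)\le c\sigma^{-\rho}$.

Substitute these in (3.2) with $\sigma^{2s+\rho}=(\ln l)^{d+1}/l$. The second rate follows from (3.1) and Jensen's inequality. $\square$

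## F Proof of Theorem 4

Notation introduced here is local to this appendix. We first show that, for every width, a norm large enough to fit one particular pattern is large enough to fit all patterns.

**Lemma 4** *Let $M\ge6$ and $z>M$ be integers. There is $\delta\in(0,1/2)$ such that the following holds for all $\sigma>0$. Suppose that $f=w^T\phi+b$ satisfies*

$$f(j)\ge1/2\quad\text{and}\quad f(j+\delta)\le0\tag{F.1}$$

*for at least $3M/4$ indices $j\in\{1,\dots,M\}$. Then $\|w\|^2\ge(M/22)\max(1,\sigma^2)$. Moreover, for any signs $S_1,\dots,S_M$, there is $g=v^T\phi$ with*

$$g(j)=S_j,\quad|g(j+\delta)|\le2\quad(1\le j\le M),\qquad g(z)=1,\qquad\|v\|^2\le50\|w\|^2.$$

**Proof.** Suppose first that $\sigma\le1/4$. For points at mutual distances at least one, the off-diagonal row sums of the kernel matrix are at most $2\sum_{k\ge1}e^{-8k^2}<0.001$. Interpolating at $1,\dots,M,z$ by kernel functions thus needs coefficients of size at most 1.01. The interpolant satisfies $|g|\le2$ everywhere and $\|v\|^2\le1.01(M+1)$.

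According as $b\le1/4$ or $b>1/4$, we have $|w^T\phi|\ge1/4$ at all points $j$, or at all points $j+\delta$, for which (F.1) holds. Either kernel matrix has norm at most 1.01, so $\|w\|^2\ge M/22$. Both claims follow.

Now let $\sigma>1/4$, and let $c_M$ depend only on $M$ and $z$. Interpolate by $g(x)=e^{-x^2/(2\sigma^2)}q(x)$, where $q$ is a polynomial of degree at most $M$. Its coefficients are bounded uniformly in $\sigma$. The functions $e^{-x^2/(2\sigma^2)}(x/\sigma)^k/\sqrt{k!}$ are orthonormal in the feature space, so $\|v\|\le c_M\sigma^M$. Also $|g'|\le c_M$ on $[0,M+1]$, so $|g(j+\delta)|\le2$ for small $\delta$.

Between consecutive indices satisfying (F.1), $f$ has at least two zeros, counted with multiplicity. It therefore has at least $3M/2-2\ge M+1$ zeros in $[1,M]$. The remainder formula for Hermite interpolation and (A.1) give

$$1/2\le c_M\|w\|\sigma^{-M-1}.$$

Hence $\|w\|\ge\|v\|$ for $\sigma\ge\sigma_1$, where $\sigma_1$ does not depend on $\delta$.

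Finally, $\|\phi(j)-\phi(j+\delta)\|\le\delta/\sigma$ gives $\|w\|\ge\sigma/(2\delta)$. For small $\delta$, this implies the first claim, and also $\|w\|\ge\|v\|$ on $1/4<\sigma<\sigma_1$. $\square$

### F.1 The two distributions

Put $h=l^{-a}$, $M=\lceil lh^2\rceil$, $T=lh$, and $z=l^2$, and take $\delta$ from Lemma 4. Then $\sqrt l=o(T)$ and $\sqrt{Ml}\sim T$. Let $a_0>0$ be the mean of the negative part of a normal variable with mean $1/4$ and variance $1/4$. Let $\gamma\le a_0/2000$ be a small positive absolute constant.

The two problems have the same input distribution.

| Points | Probability of each | $m$ under $P_l$ | $m$ under $Q_l$ |
|---|---|---|---|
| heavy: $1,\dots,M$ | $1/(4M)$ | $h$ | $1$ |
| light: $1+\delta,\dots,M+\delta$ | $\gamma h/M$ | $h$ | $-1$ |
| $z$ | $3/4-\gamma h$ | $1$ | $m_0$ |

Draw the two samples with the same inputs. Let $n_j$ be the number of observations at the heavy point $j$, and $n_*$ the total number at light points. Let $Z_j$ be the sum of the $P_l$ labels at $j$. Define

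$$\Gamma=\sum_j(-Z_j)_+,\qquad H_P=\sum_j(n_j-|Z_j|),$$

and let $H_Q$ be twice the number of negative $Q_l$ labels at $z$.

By the central limit theorem, $hZ_j$ converges in law to the normal variable above. Also $E(hZ_j)^2\to5/16$. Hence

$$E\Gamma\sim a_0T,\qquad EH_P\sim l/4,\qquad E\sum_jZ_j^2\sim5l/16.$$

Choose $m_0$ so that $EH_Q=EH_P+a_0T/2$. Then $m_0\to2/3$.

Changing one observation changes $\Gamma$, $H_P$, and $H_Q$ by at most four, so their variances are $O(l)$ by the Efron–Stein inequality. By the Chebyshev and Chernoff inequalities, with probability tending to one,

$$\Gamma\ge0.9a_0T,\qquad0.4a_0T\le H_Q-H_P\le0.6a_0T,\qquad n_*\le2\gamma T,\qquad\min_jn_j\ge\frac l{8M},\tag{F.2}$$

and the Bayes label of $Q_l$ has a strict majority in its sample at every point of the support. By Markov's inequality, these statements and $\sum Z_j^2\le4l$ hold together with probability at least 0.9 for large $l$.

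### F.2 Proof of part 1

We work on this event. For $\theta=(C,\sigma)$, let $f_P$ and $f_Q$ be the two L1-SVM solutions, with values $W_P$ and $W_Q$. Put $\epsilon=(a_0/30)^2$.

Call $\theta$ *$P$-good* if $f_P\ge0$ at all but $\epsilon M$ heavy points. Call it *$Q$-good* if $f_Q\le0$ at no fewer than $7M/8$ light points. A parameter that is not good has excess error at least $\epsilon h/4$ or $\gamma h/8$, respectively.

**Every parameter, under $Q_l$.** The loss at $z$ is at least $H_Q$, and the constant function 1 has total loss $H_Q+2n_*$. Thus

$$\frac{\|w_Q\|^2}{2C}+\Big(\sum_i\xi_i-H_Q\Big)\le4\gamma T,\tag{F.3}$$

with both terms nonnegative. It follows that $H_Q\le W_Q\le H_Q+8\gamma T$, and so

$$H_P+0.4a_0T\le W_Q\le H_P+0.7a_0T.\tag{F.4}$$

**A $P$-good parameter.** The $P_l$ loss at a heavy point $j$ is at least $n_j-\bar f_P(j)Z_j$. This is always at least $n_j-|Z_j|$, and it is at least $n_j-|Z_j|+(-Z_j)_+$ when $f_P(j)\ge0$. By the Cauchy–Schwarz inequality, the exceptional points have $\sum|Z_j|\le\sqrt{4\epsilon Ml}\le0.1a_0T$. Therefore, by (F.4),

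$$W_P\ge H_P+0.8a_0T>W_Q.\tag{F.5}$$

**A $Q$-good parameter.** By (F.2) and (F.3), at most $64\gamma hM\le M/8$ heavy points have $f_Q<1/2$. Lemma 4 therefore applies to $f_Q$. Choose signs with $S_jZ_j=|Z_j|$. On the $P_l$ sample, the resulting $g$ has loss at most $H_P+3n_*$, and (F.3) gives $\|v\|^2/(2C)\le200\gamma T$. By the optimality of $f_P$,

$$\frac{\|w_P\|^2}{2C}+\Big(\sum_i\xi_i-H_P\Big)\le206\gamma T.$$

Both terms are again nonnegative, so

$$W_P\le H_P+412\gamma T<W_Q.\tag{F.6}$$

Let $\theta_P$ and $\theta_Q$ be the selected parameters, and let $\Psi_P$ and $\Psi_Q$ denote the criterion on the two samples. The inputs agree, so these differ only through $W$. If $\theta_P$ were $P$-good and $\theta_Q$ were $Q$-good, then (F.5) and (F.6) would give

$$\Psi_Q(\theta_P)<\Psi_P(\theta_P)\le\Psi_P(\theta_Q)<\Psi_Q(\theta_Q).$$

This contradicts the choice of $\theta_Q$. The two failure probabilities thus sum to at least 0.9, and one of them exceeds $2/5$.

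### F.3 Proof of parts 2 and 3

For part 2 under $P_l$, take $C=1/(10l)$, so that $\|w\|\le\sum\alpha_i\le0.1$. If $f\le0$ anywhere, then $f(z)\le0.2$. With probability tending to one, such an $f$ has loss at least $(0.6-o(1))l$, whereas the constant 1 has loss $(1/4+o(1))l$. Thus the solution is positive everywhere and is a Bayes classifier.

Under $Q_l$, let $v^T\phi$ interpolate the Bayes labels and take $C\ge2\|v\|^2$. When the Bayes labels have strict majorities, the training loss of the solution is within $1/4$ of the least possible value. Predicting against a strict majority would cost at least one, so every prediction is the Bayes label.

For part 3, we use (3.2) and the second inequality of (3.1). Under $Q_l$, take $\sigma=\delta/4$. As in Lemma 4, $m$ can be interpolated with $\|v\|^2\le1.01(2M+1)$. Since $N\le2M+1$ and $|m|\ge1/2$,

$$E\,\mathcal E_{01}(\hat f)=O(M\ln^2l/l)=O(l^{-2a}\ln^2l).$$

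Under $P_l$, take $\sigma=M$ and $g=h+(1-h)K(z,\cdot)$. Then $\|v\|\le1$, $\mathcal E(g)\le1/l$, and $N\le2e^{1/2}$. Since $|m|\ge h$ and $a\le1/3$,

$$E\,\mathcal E_{01}(\hat f)=O(l^{a-1}\ln^2l)=O(l^{-2a}\ln^2l).$$

### F.4 Proof of part 4

Let $\Delta=1$, $1/2$, and $1/4$ for the three bounds in (1.4), and put $R_0^2=1-e^TKe/l^2$. Taking $\beta=e/l$ shows that the factor multiplying $\|\tilde w\|^2$ is at least $R_0^2+\Delta(1-1/l)/C$. It is at most $1+\Delta/C$.

Let $H_2$ be the least possible squared hinge loss of the observations at $z$. It is attained at their mean label $\hat m_0$. With probability tending to one, (F.2) holds, $H_2\ge l/3$, and at least a third of all ordered pairs of inputs are at distance at least one. The last statement gives $R_0^2\ge c\min(1,\sigma^{-2})$.

At $\sigma=M$ and $C=l^{-1/2}$, comparison with $1+(\hat m_0-1)K(z,\cdot)$ shows that the bound is at most $\Delta H_2+8\gamma T+O(\sqrt l)$. At the selected parameter, expand the product and apply the arithmetic–geometric mean inequality to its cross terms. For large $l$, this gives

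$$\Delta\Big(\sum_i\xi_i^2-H_2\Big)+2R_0\|w\|\sqrt{\Delta(1-1/l)H_2}\le10\gamma T.$$

The first term shows that only $O(hM)$ heavy points have $f<1/2$. If $f\le0$ at $7M/8$ or more light points, Lemma 4 makes the second term at least $c'\sqrt{Ml}\ge c'T$, with $c'>0$ absolute. This is impossible once $\gamma<c'/10$. Hence the excess error is at least $\gamma h/8$. $\square$
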